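# Decentralized Speed Scaling and Load Balancing: The Role of the Dimension of the Routing Costs

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how much coordination is needed to control a network of speed-scalable servers nearly optimally. Each server has Poisson arrivals, exponential work, a linear holding cost and a power-law effort cost with no binding speed limit. Routing costs form a metric of doubling dimension $D$. Arrival rates are bounded above, and the effort coefficients and the mean arrival rate are bounded above and below. We show that, whatever the number of servers, the network can be cut into non-communicating cells of $O(D)^D$ servers at a loss of a factor $1+\varepsilon$ in average cost. For quadratic effort cost, suitable fixed parameter bounds and a small fixed $\varepsilon$, we prove that this is best possible up to the constant in the exponent, even among much richer policies. There are networks with $D^{\Omega(D)}$ servers in which a near-optimal policy must let information travel from an average server to a constant fraction of all servers in constant time. This lower bound allows unlimited computation, memory, message length and shared randomness. It assumes that the opportunities to communicate are not scheduled in response to the queue lengths.**

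## I. Introduction

A network of datacenters can meet a burst of demand in two ways. It can run its servers faster and pay for power, or it can send demands elsewhere and pay for routing. Lim and Tang [1] formulated this tradeoff as an average cost Markov decision process, extending the single-server model of [2]. Their optimal policy sets every speed and every route from the entire vector of queue lengths. They close by asking how far this solution can be decentralized, and that is the question we address.

Simple policies are known to come within a constant factor of the optimum. Random routing with fixed speeds does so for parallel servers [3], and in a related network model the factor is at most 1.62 for quadratic power [4]. Distributed routing can also be optimal in a fluid limit [5]. For general networked decision problems, local rules are near-optimal under hypotheses such as weak interaction, which make correlations decay [6], [7]. Such decay cannot be expected for all average cost problems, since these can encode NP-hard ones [8], and queueing network control is itself intractable [9]. But intractability concerns finding a policy. It does not exclude a near-optimal policy that is expensive to design and entirely local to run.

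We show that, for networks with bounded parameters and no binding speed limit, the worst-case need for coordination is governed by the dimension $D$ of the routing costs. Isolated cells of $O(D)^D$ servers always suffice. In particular, when routing cost is geographic distance, the cell size does not grow with the network. Conversely, for quadratic effort cost and a small fixed accuracy, some networks require information to spread quickly to $D^{\Omega(D)}$ servers, a constant fraction of the whole system. This holds for every policy whose communication schedule does not react to the queue lengths, and it needs no complexity assumption. Geometry plays a comparable role in the coordination games of [10].

The upper bound combines the random partitions of [11] with routing to idle servers in the spirit of [12]. The lower bound rests on the overlap gap for independent sets, which Gamarnik and Sudan [13] used against local algorithms, and on a resampling path as in [14]. Those results do not apply directly, because the designer of a policy knows the network and can store the solution of any static problem. We therefore build a network whose own queues keep generating fresh independent set problems, and we show that a policy cannot profit by tampering with them.

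The paper is organized as follows. Section II describes the model and defines the reach of a policy, which is our measure of coordination. Section III states the results. We construct the cells in Section IV and prove the lower bound in Section V. Section VI concludes, and a lemma on random graphs is proved in the appendix.

## II. Model formulation

### A. The Network

There are $M$ nodes, each with a router and a processor. Demands arrive at node $i$ as a Poisson process of rate $\lambda_i\ge0$, and $\lambda=\sum_i\lambda_i$. Each demand has exponential work of mean 1, unknown to the controller. On arrival it is sent to some processor $j$ at cost $d_{ij}$, where $d$ is a metric. A processor that holds $n_j$ demands and runs at speed $x_j$ incurs cost at rate
$$n_j+a_jx_j^{\alpha},\qquad \alpha>1,$$
and $x_j=0$ when $n_j=0$.

A *policy* $\pi$ chooses the speeds $x_j$ and routing probabilities $q_{ij}$ from the past and from independent randomization. Its speeds are bounded by a finite constant $\bar\mu\ge1$, which the designer is free to choose. Let $z(\pi)$ be the limit superior of the expected cost per unit time, starting empty, and let $z^*=\inf_\pi z(\pi)$. For a set $\mathcal C$ of nodes, $z^*(\mathcal C)$ is the optimum of the network consisting of $\mathcal C$ alone.

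For $B\ge 1$, the network is *$B$-regular* if
$$1/B\le a_j\le B,\qquad \lambda_j\le B\quad\text{for all } j,\qquad \lambda\ge M/B .$$
It has *dimension at most $D$*, where $D\ge1$, if every ball of $d$ is covered by $2^D$ balls of half the radius.

Lemma 1: If $z(\pi)<\infty$, some stationary policy with bounded speeds has an invariant distribution under which the mean cost rate is at most $z(\pi)$.

Proof: Consider the time-averaged joint laws of the state and the action $(x,q)$. They are tight, because the average holding cost is bounded and the action set is compact. Any limit point satisfies the balance equations and has mean cost at most $z(\pi)$. Replace the action by its conditional mean given the state. Transition rates are linear in the action and the cost is convex in it, so balance is preserved and the cost does not increase. ■

### B. Distributed Policies

We represent service by uniformization. Each node has a Poisson process of *ticks* of rate $\bar\mu$, with independent *marks* uniform on $[0,\bar\mu]$. A demand departs at a tick if the mark is below the current speed.

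An *event* is an arrival, a tick, or an additional meeting held only to communicate. Every event has a set of *participants*, and a node participates in its own ticks. A random seed, known to all nodes and independent of the arrivals, ticks and marks, specifies a locally finite ordered sequence of meetings. It also specifies the participants of each meeting and of the first, second, and subsequent arrivals and ticks of each node. The times, kinds and participants of all events form the *schedule*.

In a *distributed policy*, the participants of an event observe it and share everything they know, including their queue histories. An arriving demand is sent to a participant, chosen from their pooled knowledge. The speed of a node depends on time and on what that node knows. All nodes know the network data, and computation and memory are unrestricted.

Start with the set $\{i\}$ at time $t$ and go through the events in $(t,t+T]$. Whenever an event has a participant in the set, add all its participants. Call the result $R_i(t,T)$. The *reach* of the policy is
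$$\operatorname{reach}_T(\pi)=\sup_{t\ge0}\frac1M\sum_i\mathbb E|R_i(t,T)|. \tag{1}$$

Three examples illustrate the definition.

(a) Every policy is distributed if all nodes participate in all events. The reach is at most $M$.

(b) If the nodes are split into cells of size at most $k$ that operate in isolation, the reach is at most $k$ for every $T$.

(c) Fix any graph of maximum degree $k$ on the nodes of a $B$-regular network. Suppose that routers use only their own and neighboring processors, and that all decisions depend only on the node's own and neighboring queues. Let the nodes within two hops of $i$ participate in the events of $i$. Each node then takes part in events at rate at most $(k^2+1)(B+\bar\mu)$, and each event adds at most $k^2$ nodes. Hence the reach is at most $\exp\{k^2(k^2+1)(B+\bar\mu)T\}$. Periodic rounds of arbitrary messages between neighbors multiply this bound by a factor independent of $M$.

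## III. Main Results

Theorem 1: For every $\alpha>1$, $B\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Every $B$-regular network of dimension at most $D$ has a partition into cells $\mathcal C$ of at most $(CD)^D$ nodes such that
$$\sum_{\mathcal C}z^*(\mathcal C)\le(1+\varepsilon)z^*. \tag{2}$$
A randomized polynomial-time procedure finds cells of this size for which (2) holds in expectation.

Theorem 2: Let $\alpha=2$. There are positive constants $B,T,c,\varepsilon_0,D_0$ such that the following holds for every $D\ge D_0$. There is a $B$-regular network of dimension at most $D$, with $M\ge D^{D/20}$ nodes, in which every distributed policy with $\operatorname{reach}_T(\pi)\le cM$ satisfies
$$z(\pi)\ge(1+\varepsilon_0)z^*.$$
The coefficients $a_j$ take three fixed values, and the triangle inequality holds strictly.

In particular, on these networks the policies of example (c) lose a fixed factor as $M\to\infty$, for any fixed degree, speed bound and message frequency. Combining the two theorems with example (b) gives the following.

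Corollary 1: Take $B,T,\varepsilon_0$ from Theorem 2 and fix $0<\varepsilon<\varepsilon_0$. Let $K(D)$ be the infimum of those $K$ for which every $B$-regular network with $\alpha=2$ and dimension at most $D$ has a distributed policy with $z(\pi)\le(1+\varepsilon)z^*$ and $\operatorname{reach}_T(\pi)\le K$. Then $\log K(D)=\Theta(D\log D)$ as $D\to\infty$.

## IV. Partition into Cells

### A. Side Queues

We first show that exceptional demands can be handled at a bounded cost each. Let every processor keep a *main queue* and a *side queue*. The side queue receives only demands that arrive at its own node. The *main cost* is the routing cost plus the holding and effort costs that the main queues would incur alone.

Lemma 2: In a $B$-regular network, for every $\theta>0$ the side queues can be served so that the total average cost is at most $(1+\theta)$ times the main cost, plus $C_\theta$ times the rate of entry to side queues. The constant $C_\theta$ depends only on $\theta$, $\alpha$ and $B$.

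Proof: Give a nonempty side queue an additional speed $x'=2B$, and attribute completions to the two queues in proportion to their speeds. Let $n'$ be the length of the side queue, $\lambda'\le B$ its entry intensity, and $U$ the expected number of entries by time $t$. Departures do not exceed entries, so $2B\int_0^t\mathbb P(n'>0)\le U$.

The drift of $(n')^2$ is at most $-2Bn'+3B\,\mathbf 1\{n'>0\}+\lambda'$. Integrating gives $\int_0^t\mathbb En'\le2U$. Finally, $(x+x')^\alpha\le(1+\theta)x^\alpha+C'(x')^\alpha$ for a constant $C'$ depending on $\theta$ and $\alpha$, and the last term is paid only while $n'>0$. ■

Sending every demand to a side queue shows that $z^*<\infty$.

### B. The Partition

We use the following result of [11]. There is an absolute constant $C_0$ such that, for any finite metric of dimension at most $D$ and any $\Lambda>0$, one can sample in polynomial time a partition into *clusters* of diameter at most $\Lambda$ that separates $i$ and $j$ with probability at most $C_0Dd_{ij}/\Lambda$.

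Fix a small $\delta\in(0,1)$ and take $\Lambda=C_0D/\delta$. In each cluster choose a maximal set of centers with pairwise distances above $\delta$. There are at most $(4\Lambda/\delta)^D$ of them. The *type* of a node records a nearest center in its cluster, $a_j$ rounded to a power of $1+\delta$, and $\lambda_j$ rounded to a multiple of $\delta$. Thus a cluster has at most $Q=O((4\Lambda/\delta)^D)$ types, with a constant depending on $B$ and $\delta$. Set
$$m=\lceil\delta^{-2}\rceil,\qquad k=\lceil2Qm/\delta\rceil .$$
For fixed $B$ and $\delta$ we have $k\le(CD)^D$.

A cluster with at most $k$ nodes becomes a cell. For a cluster with $N'>k$ nodes, let $r=\lceil N'/k\rceil$. If it has $N_p$ nodes of type $p$, let $m_p=\lfloor N_p/r\rfloor$, and retain the type if $m_p\ge m$. Form $r$ cells, each containing a *group* of $m_p$ nodes of every retained type $p$. These cells have at most $k$ nodes.

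All remaining nodes become singleton cells. Each type leaves fewer than $rm$ of them, and $Qrm\le\delta N'$. Hence the set $X$ of these leftover nodes, over all clusters, satisfies $|X|\le\delta M$.

### C. Cost of the Partition

Proof of Theorem 1: By Lemma 1, take a stationary policy in equilibrium with mean cost $z$ arbitrarily close to, or below, $z^*$. Let $f_{ij}$ be its mean flow from $i$ to $j$, and put
$$f_j=\sum_if_{ij}=\mathbb Ex_j,\qquad z_j=\mathbb E[n_j+a_jx_j^\alpha].$$
Then $z=\sum_jz_j+\sum_{i,j}f_{ij}d_{ij}$. The inequality $1+a_jx^\alpha\ge x/B$, regularity and Jensen's inequality give
$$\lambda\le Bz,\qquad M\le B^2z,\qquad \sum_jf_j^\alpha\le Bz. \tag{3}$$
We give a policy for each cell. Nodes in $X$ put all their demands in side queues.

*Unsplit clusters.* The cell $\mathcal C$ privately simulates the whole network in equilibrium. It uses the real arrivals at its own nodes and generates all other arrivals itself. A real demand that the simulation sends to $j\in\mathcal C$ joins the main queue of $j$. Any other real demand joins the side queue at its origin.

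A nonempty main queue runs at the simulated speed, and its completions serve as the simulated departures. While it is empty, the simulated departures are generated privately. A main queue never exceeds its simulated queue. The main cost is therefore at most $\sum_{j\in\mathcal C}z_j+\sum_{i,j\in\mathcal C}f_{ij}d_{ij}$, and the side rate is $\sum_{i\in\mathcal C,j\notin\mathcal C}f_{ij}$.

*Split clusters.* Let $U_p$ be the set of $rm_p$ nodes placed in groups of type $p$. Let $f_{pp'}$ be the total flow from $U_p$ to $U_{p'}$, and let $\bar\lambda_p$ be the largest arrival rate in $U_p$. Let $b_p$ be the average of $\mathbb P(n_j>0)$ over $U_p$, and define $x_p$ so that $b_px_p$ is the average of $f_j$. We take $0/0=0$.

A node of type $p$ offers each demand to group $p'$ of its own cell with probability $f_{pp'}/(rm_p\bar\lambda_p)$. These probabilities sum to at most 1. An offered demand goes to a member whose main queue is empty and is served there at speed $x_{p'}$. A demand that is not offered, or finds no such member, joins the side queue at its origin.

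A group of type $p$ receives Poisson offers at rate at most $m_pb_px_p$. It is thus an Erlang loss system with $m_p$ servers and offered load at most $m_pb_p\le m_p$. For $0\le i\le\sqrt{m_p}$, the probability of exactly $i$ idle members is at least $\prod_{l<i}(1-l/m_p)\ge1/2$ times the blocking probability. So the blocking probability is at most $2/\sqrt{m_p}\le2\delta$.

Together, the $r$ groups of type $p$ have holding and effort cost at most
$$rm_pb_p\Big(1+x_p^\alpha\max_{j\in U_p}a_j\Big)\le(1+\delta)\sum_{j\in U_p}z_j ,$$
by Jensen's inequality applied to the speeds of busy processors. The new flow from $U_p$ to $U_{p'}$ is at most $f_{pp'}$. Nodes of one type are within $2\delta$ of each other, so routing costs at most $4\delta$ more per demand than before. Finally, demands of $U_p$ go unoffered at rate at most
$$rm_p\bar\lambda_p-\sum_{p'}f_{pp'} .$$
This is at most $\delta|U_p|$ plus the flow from $U_p$ to $X$ and to other clusters.

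*Summing over cells.* Lemma 2 gives
$$\sum_{\mathcal C}z^*(\mathcal C)\le(1+\theta)\big[(1+\delta)z+4\delta\lambda\big]+C_\theta\Phi, \tag{4}$$
where
$$\Phi=\sum_{i,j\text{ in different clusters}}f_{ij}+\sum_{j\in X}f_j+B|X|+\delta M+2\delta\lambda .$$
The first sum has expectation at most $\delta z$, by the choice of $\Lambda$. By Hölder's inequality and (3), the second is at most $(\delta M)^{1-1/\alpha}(Bz)^{1/\alpha}\le B^2\delta^{1-1/\alpha}z$. Hence $\mathbb E\Phi\le6B^3\delta^{1-1/\alpha}z$.

Choosing first $\theta$ and then $\delta$ small in (4) proves (2) in expectation, and therefore for some partition. The partition itself was constructed from the network data alone. ■

## V. Limits of Decentralization

We now take $\alpha=2$. We fix a large integer $g$, then a small $\eta\in(0,0.01)$ depending on $g$, and finally let the network grow. Constants may depend on $g$ and $\eta$ but not on the size of the network or on the policy. Put
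$$\sigma=\frac{\ln g}{g},\qquad \nu=\frac{\sigma}{1000g},\qquad \Delta=\lceil400g/\sigma\rceil,\qquad T=3/\eta .$$

### A. A Conflict Graph

By [15], there is a degree $\ell$ such that, for every large even $h$, some simple $\ell$-regular graph $H$ on $h$ vertices has all nontrivial normalized eigenvalues in $[-\nu,\nu]$. Let
$$J=\lfloor\tfrac12\log_2\log_2h\rfloor,\qquad W=V(H)^J,\qquad N=|W|=h^J.$$
Let $\Gamma$ be the graph on $W$ in which two points are adjacent when they are adjacent in every coordinate. Give $W$ the metric
$$\rho(v,v')=\max_{0\le j<J}\min\{\operatorname{dist}_H(v_j,v'_j),\,2^j\}.$$
Edges of $\Gamma$ have length 1.

Lemma 3: Let $g$ exceed a suitable absolute constant. Let $(Y,Y')$ be random bits with
$$\mathbb P(Y=1)=\mathbb P(Y'=1)\ge0.498,\qquad\mathbb P(Y=Y'=1)\le0.34. \tag{5}$$
For all large even $h$ there is a multigraph $G=(V,E)$ of maximum degree at most $\Delta$, with $V\subseteq W$, $|V|\ge N/2$ and $|E|\le gN$. Its edges, called *links* and numbered $1,\dots,|E|$, are edges of $\Gamma$, and the following hold.

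(i) If each link is kept independently with probability $1/2$, the expected independence number is at least $1.96\sigma N$.

(ii) Give the links independent copies $(Y_e,Y'_e)$ of $(Y,Y')$. For $0\le s\le|E|$, let $G^s$ consist of the links $e\le s$ with $Y'_e=1$ and the links $e>s$ with $Y_e=1$. Let $\mathcal B$ be the event that at least one of the following occurs:

- for some $s$, there are independent sets $I$ of $G^0$ and $I'$ of $G^s$ with $|I|,|I'|\ge1.86\sigma N$ and $1.55\sigma N\le|I\cap I'|\le1.61\sigma N$;
- some set of size at least $1.55\sigma N$ is independent in both $G^0$ and $G^{|E|}$.

Then $\mathbb P(\mathcal B)\le0.001\sigma$.

The proof is in the appendix. We apply the lemma to the following pair. On an interval of length $T$, take independent Poisson processes of arrivals of rate $\eta$ and of ticks of rate 1. Give the ticks marks uniform on $[0,1]$. Let $Y=1$ if there is an arrival and no tick after the last arrival has mark below $\eta$. Define $Y'$ in the same way after redrawing only the marks.

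Then $\mathbb P(Y=1)=(1-e^{-6})/2>0.498$. Conditioning on the number $i$ of ticks after the last arrival gives
$$\mathbb P(Y=Y'=1)\le\sum_{i\ge0}\frac{\eta\,(1-\eta)^{2i}}{(1+\eta)^{i+1}}=\frac1{3-\eta}<0.34 .$$
So (5) holds. We fix the resulting graph $G$.

### B. The Network

Each vertex $v\in V$ gives a *worker*, also called $v$, and a *feeder*. Each link $e$ gives a *link node* $u_e$. Every feeder and every link node has a private *sink*. Put $w=\eta/2$ and $b=2\sqrt{1+w}$. The parameters are listed in Table I, together with prices $y_j(n)$ that are used only in the analysis.

TABLE I: Node parameters and prices

| Node | $\lambda_j$ | $a_j$ | $y_j(0)$ | $y_j(n)$, $n\ge1$ |
|---|---|---|---|---|
| worker | $0$ | $1$ | $b$ | $2\sqrt2$ |
| feeder | $200$ | $25/(16\eta^2)$ | $5/(2\eta)$ | $5/(2\eta)$ |
| link node | $\eta$ | $25/(16\eta^2)$ | $25/(8\eta)$ | $15/(4\eta)$ |
| sink | $0$ | $\eta^4$ | $0$ | $0$ |

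Every node has a position in $W$. Worker $v$ and its feeder are at $v$, a link node is at one end of its link, and a sink is at the position of its owner. Write $\rho_{ij}$ for the distance between the positions of $i$ and $j$. For distinct nodes, the symmetric routing costs are
$$d_{ij}=\begin{cases}
9/(4\eta)&\text{a feeder and its worker},\\
9/(4\eta)+b&\text{a feeder and its sink},\\
59/(16\eta)-b&u_e\text{ and a worker at an end of }e,\\
59/(16\eta)+1/2&u_e\text{ and its sink},\\
(4+\rho_{ij})/\eta&\text{otherwise}.
\end{cases}$$
In all cases $2+\rho_{ij}<\eta d_{ij}\le4+\rho_{ij}$, so the triangle inequality is strict. Also $N\le M\le(3+2g)N$ and $\lambda\ge100N$, so the network is $B$-regular for a constant $B$.

Lemma 4: For large $h$, the network has dimension at most $5\log_2h$.

Proof: Take a ball of radius $r/\eta$. Its positions lie in a $\rho$-ball of radius $r$. A coordinate $j$ with $2^j>r$ therefore takes at most $(\ell+1)^{2^J}$ values. If $r<16$, there are at most four other coordinates, so the ball has at most
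$$(3+2\Delta)\,h^4(\ell+1)^{J2^J} \tag{6}$$
nodes.

If $r\ge16$, classify the nodes of the ball by the coordinates with $2^j>r/4$. At most two of these coordinates have $2^j\le r$, so the number of classes is at most (6). Each class has diameter at most $(4+r/4)/\eta\le r/(2\eta)$. Since $J2^J=o(\log h)$, the quantity (6) is eventually at most $h^5$. ■

Given a large $D$, choose an even $h$ between $2^{D/6}$ and $2^{D/5}$. The dimension is then at most $D$, and $M\ge h^J\ge D^{D/20}$.

### C. A Separable Relative Cost Function

We use $\Psi(\mathbf n)=\sum_j\sum_{i<n_j}y_j(i)$ as a trial relative cost function. Define
$$L_j=n_j+a_jx_j^2-x_jy_j(n_j-1)+\lambda_j\sum_kq_{jk}\big(d_{jk}+y_k(n_k)\big),$$
omitting the third term when $n_j=0$. For every policy, Dynkin's formula gives
$$\mathbb E[\text{cost in }[0,t]]+\mathbb E\Psi(\mathbf n(t))=\mathbb E\int_0^t\sum_jL_j . \tag{7}$$
Let $S$ be the set of nonempty workers, and let $\chi_e$ indicate that both ends of $e$ lie in $S$. We bound each $L_j$ by completing the square in its first three terms, which we call the service terms.

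For a sink, $L_j\ge0$. For a worker, $L_v=(x_v-b/2)^2-w$ if $n_v=1$, and $L_v\ge n_v-2$ if $n_v\ge2$. Thus
$$L_v\ge-w\mathbf 1\{v\in S\}. \tag{8}$$

For a feeder $j$, the service terms are at least $(n_j-1)^+$. Every destination $k$ has $d_{jk}+y_k(n_k)\ge9/(4\eta)+b$. Thus
$$L_j\ge200\big(9/(4\eta)+b\big). \tag{9}$$

Consider a link node $u_e$ with queue $n$, speed $x$, and probability $q$ of keeping an arriving demand. If $n=0$, the quantity $d+y$ equals $25/(8\eta)$ at its own processor and is at least $59/(16\eta)$ elsewhere. If $n\ge1$, it is at least $59/(16\eta)+\chi_e/2$ at every destination, because $2\sqrt2\ge b+1/2$. The service terms equal $\frac{25}{16}(x/\eta-1)^2-\frac9{16}$ when $n=1$, and are at least $n-\frac94\ge-\frac9{16}$ when $n\ge2$. Therefore
$$L_{u_e}\ge\frac{25}8+w\chi_e\mathbf 1\{n\ge1\}+\frac9{16}(1-q)\mathbf 1\{n=0\}+\Big(\frac x\eta-1\Big)^2\mathbf 1\{n=1\}. \tag{10}$$

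Let
$$z_0=200|V|\big(9/(4\eta)+b\big)+25|E|/8 .$$
Relative to $z_0$, each busy worker saves $w$, and each busy link node between two busy workers costs $w$. A good policy should therefore keep busy a large independent set of the graph of currently busy links.

### D. A Centralized Policy

Lemma 5: If $\eta$ is small enough, then $z^*\le z_0-1.94\,w\sigma N$.

Proof: A link node keeps an arriving demand exactly when it is empty, and serves at speed $\eta$. When busy, it sends the demand to an empty worker at an end of its link if there is one, and to its sink otherwise. The link nodes are then independent two-state chains, each busy with limiting probability $1/2$.

At every multiple of $\tau=\eta^{-1/2}$, compute a maximum independent set $I$ of the graph of busy links. Until the next multiple, the feeder of $v$ sends a demand to $v$ if $v\in I$ and $v$ is empty, and to its sink otherwise. Busy workers run at speed $b/2$ and busy sinks at speed $\eta^{-2}$.

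No worker ever holds two demands, and (8)–(10) hold with equality. Each sink is dominated by an $M/M/1$ queue with arrival rate 200 and service rate $\eta^{-2}$, so it has $\mathbb EL_j=O(\eta^2)$.

Consider the time $s$ units into a period. A worker in $I$ fills at rate at least 200 and empties at rate $b/2\in[1,1.01]$. It is therefore busy with probability at least $0.994(1-e^{-s})$. A worker outside $I$ fills at rate at most $\Delta\eta$, so it is busy with probability at most $e^{-s}+\Delta\eta$.

A busy link with $\chi_e=1$ has either become busy during the period or has a busy end outside $I$. This has probability at most $\eta\tau+2e^{-s}+2\Delta\eta$. We average over $s$ and use Lemma 3(i), (7) and $\Psi\ge0$ to obtain
$$z^*\le z_0-wN\Big[0.994\Big(1-\frac1\tau\Big)1.96\sigma-g\Big(\eta\tau+\frac2\tau+2\Delta\eta\Big)\Big]+O(\eta^2)M,$$
where the implied constant is absolute. Since $0.994\times1.96>1.948$ and $w=\eta/2$, the claim follows for small $\eta$. ■

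This policy routes only along a graph of bounded degree. Its one global ingredient is the choice of $I$.

### E. Policies of Small Reach

A policy might try to simplify its problem by manipulating the link nodes. We first show that this gains almost nothing.

Call the arrivals at $u_e$, and the ticks of $u_e$ with mark below $\eta$, the *signals* of $e$. Let $\hat Y_e(t)$ indicate that the latest signal up to time $t$ is an arrival. Let $Y_e(t)$ indicate that, in addition, this signal lies in $(t-T,t]$. No decision affects these bits. Put $A(t)=\sum_eY_e(t)\chi_e(t)$.

Lemma 6: Every distributed policy satisfies
$$z(\pi)\ge z_0-w\sup_{t\ge T}\mathbb E\big[|S(t)|-A(t)\big]-w^2gN/4 .$$

Proof: Use the notation of (10), and let $Z_e$ indicate that $\hat Y_e=1$ while $n=0$. Initially $Z_e=0$. It can jump to 1 only when an empty $u_e$ sends an arrival away, or when its only demand departs at a tick with mark at least $\eta$. It returns to 0 at rate at least $\eta$. Downward jumps do not outnumber upward jumps, so
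$$\mathbb E\int_0^tZ_e\le\mathbb E\int_0^t\Big[(1-q)\mathbf 1\{n=0\}+(x/\eta-1)^+\mathbf 1\{n=1\}\Big].$$
We have $\chi_e\mathbf 1\{n\ge1\}\ge\chi_eY_e-Z_e$. Also $w\le9/16$ and $w(x/\eta-1)^+\le(x/\eta-1)^2+w^2/4$. Substituting in (10) gives
$$\mathbb E\int_0^tL_{u_e}\ge\mathbb E\int_0^t\Big[\frac{25}8+wY_e\chi_e-\frac{w^2}4\Big].$$
Sum this over the links, add (8) and (9), and apply (7). If $z(\pi)<\infty$, the expected total queue length is bounded along some sequence $t\to\infty$. The prices are bounded, so $\mathbb E\Psi(\mathbf n(t))/t\to0$ along that sequence, which proves the claim. ■

Lemma 7: There is a constant $c>0$ such that, for all large $N$, every distributed policy with $\operatorname{reach}_T(\pi)\le cM$ satisfies $\mathbb E[|S(t)|-A(t)]\le1.9\sigma N$ for all $t\ge T$.

Proof: Fix $t\ge T$ and let $\beta=10^{-4}\sigma^2/(\Delta+1)$. Call a link $e$ *heavy* if $|R_{u_e}(t-T,T)|>\beta N$, and *light* otherwise. This is determined by the schedule. By Markov's inequality, the expected number of heavy links is at most $cM^2/(\beta N)$. Choose $c$ so that this is at most $0.005\sigma N$.

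Fix an order on $V$. Form $I$ from $S(t)$ by deleting both ends of every heavy link, and the later end of every link with $Y_e(t)\chi_e(t)=1$. Then
$$\mathbb E[|S(t)|-A(t)]\le\mathbb E|I|+0.01\sigma N. \tag{11}$$

*Resampling.* Call a tick *low* if its mark is below 1. The low ticks of a node form a Poisson process of rate 1, with marks uniform on $[0,1]$. Let $\omega_e$ be the marks of the low ticks of $u_e$ in $(t-T,t]$, and let $\omega'_e$ be fresh uniform marks on $[0,1]$ for the same ticks. Let $Y_e=Y_e(t)$, and let $Y'_e$ be its value when $\omega'_e$ replaces $\omega_e$. These pairs are independent across links and have the law fixed in Section V-A, whatever the policy. So Lemma 3(ii) applies to them.

Let $\xi$ consist of the seed, the schedule, the list of low ticks, and all original marks except the $\omega_e$ of light links. The schedule is independent of the marks. Given $\xi$, the variables $\omega_e,\omega'_e$ of the light links are therefore independent and uniform.

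Run the system again with $\omega'_e$ in place of $\omega_e$ for every light $e\le s$, and let $I^s$ be the resulting set $I$. Given $\xi$, all the sets $I^s$ have the same law. Moreover $I^s$ is independent in $G^s$: the light links use the bits of $G^s$, and the ends of heavy links have been deleted.

*Concentration.* By induction over the events, changing $\omega_e$ affects neither the knowledge nor the queue of a node that has not been reached from $u_e$. So $\omega_e$ can affect whether $v\in I$ only if $v$ is an end of $e$, or if $v$ or one of its neighbors in $G$ lies in $R_{u_e}(t-T,T)$. For light $e$, these vertices form a set determined by $\xi$, of size at most
$$\kappa=(\Delta+1)\beta N+2\le1.6\times10^{-4}\sigma^2N$$
for large $N$.

We use a variance form of the read-$k$ inequality [16]. If functions $F_v$ depend on independent inputs and each input is used by at most $\kappa$ of them, then
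$$\operatorname{Var}\sum_vF_v\le\kappa\sum_v\operatorname{Var}F_v .$$
To see this, reveal the inputs one at a time. Each martingale increment of the sum has at most $\kappa$ nonzero terms, so Cauchy–Schwarz and orthogonality of the increments give the bound.

It follows that each of $|I^0|$, $|I^s|$ and $|I^0\cap I^s|$ has conditional variance at most $\kappa N/4$. By Chebyshev's inequality, for any $s$ determined by $\xi$, all three lie within $0.02\sigma N$ of their conditional means with conditional probability at least $0.7$.

*Crossing the gap.* Put $o_s=\mathbb E[\,|I^0\cap I^s|\mid\xi]$. Then $o_0=\mathbb E[\,|I|\mid\xi]$ and $|o_s-o_{s-1}|\le\kappa\le0.02\sigma N$. Suppose that $o_0\ge1.88\sigma N$.

If $o_{|E|}\ge1.57\sigma N$, the second alternative of $\mathcal B$ has conditional probability at least $0.7$. Otherwise some $o_s$ lies between $1.57\sigma N$ and $1.59\sigma N$, and the first alternative has conditional probability at least $0.7$. Consequently
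$$\mathbb P(o_0\ge1.88\sigma N)\le\mathbb P(\mathcal B)/0.7\le0.002\sigma .$$
Since $|I|\le N$, we obtain $\mathbb E|I|\le1.882\sigma N$. Now apply (11). ■

Proof of Theorem 2: The size, dimension and regularity of the network were established in Section V-B. Take $\eta$ small enough for Lemma 5 and for $wg/4\le0.01\sigma$. If $\operatorname{reach}_T(\pi)\le cM$, Lemmas 5–7 give
$$z(\pi)-z^*\ge(1.94-1.9-0.01)\,w\sigma N=0.03\,w\sigma N .$$
On the other hand $z^*\le z_0\le C_1N$ for a constant $C_1$. The theorem follows with $\varepsilon_0=0.03\,w\sigma/C_1$. ■

## VI. Conclusion

This paper studies how far joint speed scaling and load balancing can be decentralized in regular networks without binding speed limits. Isolated cells whose size depends on the dimension of the routing costs, but not on the number of servers, come within any fixed accuracy of the optimum. For quadratic effort cost, suitable fixed parameter bounds and a small fixed accuracy, the worst-case reach required is $D^{\Theta(D)}$. In some networks this is a constant fraction of all servers.

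Several questions remain. First, our $\varepsilon_0$ is very small, and we have not tried to find the largest loss that limited reach can cause. Second, the lower bound does not cover protocols in which nodes choose their contacts from the whole network in response to the state. Finally, the side queues of Section IV need spare speed. It would be interesting to know how the cells must grow as the load approaches a hard capacity limit.

## VII. Appendix

### A. Proof of Lemma 3

The normalized adjacency matrix of $\Gamma$ is a tensor power of that of $H$, so its nontrivial eigenvalues lie in $[-\nu,\nu]$. Hence, for every $U\subseteq W$, a uniformly random edge of $\Gamma$ satisfies
$$\big|\mathbb P(\text{both ends lie in }U)-(|U|/N)^2\big|\le\nu\le\sigma^2/1000 . \tag{12}$$
Draw $gN$ independent uniform edges of $\Gamma$ as links. We check both properties for this random multigraph and then remove its vertices of high degree.

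*Large independent sets.* By [17], for large fixed $g$, the Erdős–Rényi graph with $N$ vertices and edge probability $g/N$ has independence number at least $1.99\sigma N$ with probability tending to 1. Suppose first that our links were independent uniform pairs in $W\times W$, with a loop excluding its vertex. After each link is kept with probability $1/2$, the resulting graph can be coupled with the Erdős–Rényi graph so that they differ in $o(N)$ edges in expectation.

Now replace the uniform pairs by edges of $\Gamma$ one at a time, following the interpolation idea of [18]. Let $U$ be the intersection of all maximum independent sets of the graph formed by the other kept links. Adding a link lowers the independence number by one if both its ends lie in $U$, and otherwise leaves it unchanged. By (12), each replacement changes the expected independence number by at most $\nu$. The total change is at most $gN\nu=0.001\sigma N$.

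The expected independence number given the links changes by at most 1 when one link changes. By the bounded differences inequality, it is therefore at least $1.98\sigma N$ with probability tending to 1.

*The overlap gap.* This is a first moment calculation of the kind in [13]. In the first alternative of $\mathcal B$, shrink $I$ and $I'$ while keeping their intersection, so that both have size $a\sigma N=\lceil1.86\sigma N\rceil$. Write $|I\cap I'|=\zeta\sigma N$.

Each of $I\cap I'$, $I\setminus I'$ and $I'\setminus I$ has at least $\sigma N/4$ elements. For such sizes $i$ and large $g$, we have $\binom Ni\le(4e/\sigma)^i\le g^i$. There are thus at most $\exp\{(2a-\zeta)\sigma N\ln g\}$ choices of the pair.

Fix the pair and $s$. By (5), (12) and inclusion–exclusion, each link independently violates the independence of $I$ in $G^0$ or of $I'$ in $G^s$ with probability at least $0.498(2a^2-\zeta^2-0.003)\sigma^2$. Since $g\sigma^2=\sigma\ln g$, the expected number of surviving pairs is at most
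$$\exp\Big\{\sigma N\ln g\,\big[2a-\zeta-0.498(2a^2-\zeta^2-0.003)\big]\Big\}.$$
At $a=1.86$, the bracket is convex in $\zeta$ and is below $-0.04$ at both $\zeta=1.55$ and $\zeta=1.61$. Also $a\to1.86$, and there are only $O(N^2)$ choices of $s$ and $\zeta$. The first alternative therefore has exponentially small probability.

For the second alternative, (5) gives $\mathbb P(Y=1\text{ or }Y'=1)\ge0.656$. The same calculation for a single set of size $\lceil1.55\sigma N\rceil$ gives a bracket tending to
$$1.55-0.656(1.55^2-0.001)<-0.02 .$$
So $\mathcal B$ has exponentially small probability over the links and bits together. By Markov's inequality, its conditional probability given the links is at most $0.001\sigma$, with probability tending to 1.

*Bounding the degree.* Choose links with both properties, and delete all vertices of degree above $\Delta$. At most $2gN/\Delta\le0.005\sigma N$ vertices are deleted, so $|V|\ge N/2$ and (i) holds. Number the remaining links in their original order. Independent sets of an induced subgraph are independent in the original graph, so (ii) is inherited. ■
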